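# How Stable Can a Prompt Merge Be? Optimal Lipschitz Merging and the Limits of Continuous Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized prompt tuning, a client repeatedly compresses $k$ unordered sets of $n$ prompts into one set of $n$ prompts. D-FROST does this by optimal transport, and its analysis shows that the inner solver settles on a fixed input. We ask how stable any such merge can be when the input changes. For fixed $k$ and embedding dimension at least of order $n\log n$, we show that the best Lipschitz constant in the 2-Wasserstein distance is $\Theta(n)$. The upper bound is attained by a new merge rule and holds in every dimension, with no logarithmic loss. The lower bound needs only continuity and equal treatment of clients. It shows that on some input every merged prompt is orthogonal to every received prompt. We then turn to consensus. On a clique, shrinking disagreement by a factor $q$ per round requires Lipschitz constant $\Theta(1+(1-q)n)$, and this is attained. On sparse symmetric networks, including expanders, every continuous local rule that preserves consensus has contraction gap $O(1/n)$.

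## 1 Introduction

Prompt tuning adapts a frozen model by training a few vectors, which makes it cheap to run over a peer-to-peer network. Prompts trained by different clients have no common order, so they cannot be averaged by index. Nguyen, Ngo, Hoang, and Thai (2026) therefore treat a prompt set as an empirical measure. Their algorithm, D-FROST, pools the prompts in a neighborhood and summarizes the pool by $n$ representatives.

This raises two questions. First, ordinary averaging is 1-Lipschitz, so small changes in local training cause small changes in the merged state. Is there a comparable operation on unordered sets? The stability theorem for D-FROST compares consecutive solver iterates on one input and does not address this. Second, ordinary averaging contracts disagreement at a rate set by the graph alone. Can a continuous merge of unordered sets do the same? We show that both answers are governed by the prompt budget $n$.

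**Contributions.** Our results are as follows.

(i) We construct a merge rule, LINK, that is $O(\sqrt k\,n)$-Lipschitz in every dimension. The bound controls the movement of each individual merged prompt.

(ii) We prove that order $n$ is optimal in high dimension. The same lower bound holds for the approximation ratio of every continuous merge.

(iii) We determine the trade-off between stability and contraction on a clique, allowing each client to treat its own prompts differently from the others. On sparse symmetric networks we prove an $O(1/n)$ bound on the contraction gap, whatever the Lipschitz constant.

(iv) We give a merge computed by one convex program. Its stability has optimal order when input changes are measured by the largest movement of a prompt.

## 2 Related Works

### 2.1 Prompt Aggregation and Wasserstein Consensus

Weng et al. (2024) aggregate unordered prompts at a server, and D-FROST removes the server. Consensus by Wasserstein barycenters or displacement interpolation is studied by Bishop and Doucet (2014), Cisneros-Velarde and Bullo (2020), and Jung and Jung (2025). These works analyze particular updates. We optimize over all deterministic updates.

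### 2.2 Means and Lipschitz Retractions

Topological obstructions to continuous symmetric means go back to Eckmann (1954) and Chichilnisky (1980). Kovalev (2022) studies Lipschitz means on metric spaces.

The closest quantitative work concerns finite subsets under the Hausdorff metric. Kovalev (2016) retracts $n$-point subsets of Hilbert space onto $(n-1)$-point subsets with constant $O(n^{3/2})$. Akofor and Kovalev (2020) prove linear lower bounds using subsets of a circle. Kovalev (2026a,b) gives linear upper bounds over absolute Lipschitz retracts and also treats unordered tuples. Lipschitz extension for tuples under the quadratic matching metric is part of Almgren's theory (De Lellis and Spadaro 2011).

These results leave a gap for the 2-Wasserstein distance $W_2$. The circle obstruction displaces a single point, which has weight $1/n$, and yields only $\Omega(\sqrt n)$. Kovalev's Hilbert space method yields $O(n^{3/2})$ for fixed $k$. A linear bound in the bottleneck metric also loses a factor $\sqrt n$ on conversion to $W_2$. Theorems 2(b) and 5 below adapt those two methods. Theorems 1 and 2(a) close the gap and are, to our knowledge, new.

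We use two further ideas from elsewhere. Averaging a Gaussian-perturbed maximizer underlies the Steiner point and the perturbed optimizers of Berthet et al. (2020). Our topological tool is the Borsuk–Ulam theorem for cyclic $p$-groups, developed by Munkholm, Bartsch, and Ohashi, in the form given by Crabb (2022).

## 3 Preliminaries

### 3.1 Prompt Measures

Let $\mathcal X_n$ be the set of measures $\frac1n\sum_{i=1}^n\delta_{x_i}$ with $x_i\in\mathbb R^d$, repetitions allowed. For two such measures with atoms $x_i$ and $x_i'$,
$$
W_2^2=\min_{\sigma\in S_n}\frac1n\sum_i|x_i-x'_{\sigma(i)}|^2,\qquad W_\infty=\min_{\sigma\in S_n}\max_i|x_i-x'_{\sigma(i)}|.
$$
Thus $W_2\le W_\infty$. Repeating each atom $k$ times gives $\mathcal X_n\subset\mathcal X_{kn}$. Throughout, $k\ge2$, $N=kn$, and $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Profiles and Disagreement

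A *profile* is a tuple $\boldsymbol\mu=(\mu_1,\dots,\mu_k)\in\mathcal X_n^k$. We identify $\nu\in\mathcal X_n$ with the *consensus profile* $(\nu,\dots,\nu)$, and set
$$
D(\boldsymbol\mu,\boldsymbol\mu')^2=\frac1k\sum_{u=1}^kW_2^2(\mu_u,\mu_u'),\qquad e(\boldsymbol\mu)=\min_{\nu\in\mathcal X_n}D(\boldsymbol\mu,\nu).
$$
The consensus error $\varepsilon$ of D-FROST minimizes $D^2$ over all probability measures $\nu$. Taking $\nu=\mu_v$, averaging over $v$, and using the triangle inequality gives $\varepsilon\le e^2\le4\varepsilon$.

## 4 Stable Prompt Merging

### 4.1 Setup and Objective

A *merge rule* is a map $R:\mathcal X_n^k\to\mathcal X_n$ with two properties. It is *anonymous*: reordering the clients does not change the output. It is *unanimous*: $R(\nu,\dots,\nu)=\nu$. We study
$$
L^*(n,k,d)=\inf_R\ \sup_{\boldsymbol\mu\ne\boldsymbol\mu'}\frac{W_2(R\boldsymbol\mu,R\boldsymbol\mu')}{D(\boldsymbol\mu,\boldsymbol\mu')}.
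$$
For $d=1$, sorting and averaging gives $L^*=1$.

Stability also controls accuracy. If $R$ is $L$-Lipschitz, comparison with a nearest consensus profile gives
$$
D(\boldsymbol\mu,R\boldsymbol\mu)\le(1+L)\,e(\boldsymbol\mu).\tag{1}
$$

Pooling, $\boldsymbol\mu\mapsto\frac1k\sum_u\mu_u$, is 1-Lipschitz from $D$ to $W_2$. So any Lipschitz map $\mathcal X_{kn}\to\mathcal X_n$ that fixes $\mathcal X_n$ gives a merge rule with no larger constant.

### 4.2 The LINK Merge

The natural merge splits the pool into $n$ optimal blocks of size $k$ and averages each block. It can jump when the optimal partition changes. LINK measures how close two prompts are to being joined by optimal partitions, and brings their outputs together before a jump can occur.

List the prompts as $x\in(\mathbb R^d)^N$, with $\|x\|^2=\sum_i|x_i|^2$. We use one of two families of *admissible* partitions of $[N]$:

- In the *pooled* version, all partitions into blocks of size $k$ are admissible.
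- In the *labelled* version, each block must contain exactly one index from each client.

Let $V_\pi$ be the subspace of lists that are constant on the blocks of $\pi$. Put
$$
c(x)=\min_{\pi\text{ admissible}}\operatorname{dist}(x,V_\pi),
$$
and call the minimizers *optimal for $x$*. The function $c$ is 1-Lipschitz.

**Linking step.** For $r\in[0,\infty)^N$, define a graph $\Gamma(x,r)$ on $[N]$. Two indices are adjacent if they share a block of a partition that is optimal for some $z$ satisfying $|z_l-x_l|\le r_l$ for all $l$. Different edges may use different $z$. The *linking distance* is
$$
\ell_x(i,j)=\inf\{\|r\|_2:\ i\text{ and }j\text{ are connected in }\Gamma(x,r)\}.\tag{2}
$$

**Averaging step.** If $c(x)=0$, set $y(x)=x$. Otherwise let $g$ be a standard Gaussian vector in $\mathbb R^d$, and set
$$
J_i(g)\in\arg\max_{j\in[N]}\Big\{\langle g,x_j\rangle-\sqrt n\,\frac{\ell_x(i,j)^2}{c(x)}\Big\},\qquad y_i(x)=\mathbb E\,x_{J_i(g)}.\tag{3}
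$$
Almost surely all maximizers have the same position, so $y_i$ is well defined. The output of LINK is $\frac1N\sum_i\delta_{y_i(x)}$.

## 5 Theoretical Analysis

We first determine the optimal stability of one merge, then study repeated merging, and finally give a computable variant. The proofs are in Appendix A.

### 5.1 Optimal Stability of the Local Merge

**Theorem 1 (Dimension-Free Stability).** *The pooled LINK merge is a map $R:\mathcal X_{kn}\to\mathcal X_n$ that fixes $\mathcal X_n$ and commutes with Euclidean isometries. For all $n,k,d$ and all $\alpha,\alpha'\in\mathcal X_{kn}$,*
$$
W_\infty(R\alpha,R\alpha')\le C\sqrt k\,n\,W_2(\alpha,\alpha').
$$

The next theorem gives the converse. Let $d_0(n)=2n(1+\log_2n)+2$.

**Theorem 2 (Error of Continuous Merging).** *Let $p$ be prime, and let $\tau$ be a permutation of the clients all of whose cycles have length $p$. Let $R:\mathcal X_n^k\to\mathcal X_n$ be continuous and invariant under $\tau$.*

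*(a) Suppose that $d\ge d_0(n)$, or that $d\ge2$ and $R$ commutes with rotations. Then there is a profile with $e(\boldsymbol\mu)>0$ such that every atom of $R\boldsymbol\mu$ is orthogonal to every input atom, and*
$$
D(\boldsymbol\mu,R\boldsymbol\mu)\ge\frac{n}{(p-1)\pi}\,e(\boldsymbol\mu).
$$

*(b) If $d\ge2$ and $R$ is unanimous, there is a profile with $e(\boldsymbol\mu)>0$ and $D(\boldsymbol\mu,R\boldsymbol\mu)\ge(\sqrt n/\pi)\,e(\boldsymbol\mu)$.*

Take $p$ to be the least prime factor of $k$. Together with (1), the two theorems give our main result:
$$
\boxed{\ \frac{n}{(p-1)\pi}-1\ \le\ L^*(n,k,d)\ \le\ C\sqrt k\,n\qquad\text{for all }d\ge d_0(n).\ }
$$
Among rules that commute with rotations, the same bounds hold for every $d\ge2$.

The dimension condition is met in practice. The FiveDataset experiments of D-FROST use $n=10$, $k=6$, and $d=768$, while $d_0(10)<89$. Part (a) does not assume unanimity, so it applies with entropy and ridge terms present. At these parameters its proof gives the ratio $16/\pi$. Consequently, for any deterministic initialization from the pool, the D-FROST merge is either discontinuous or has, on some input, more than $25$ times the optimal spatial matching cost.

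### 5.2 Global Wasserstein Consensus

A client may favor its own prompts, for example through a warm start. To cover this, define a *round* as any map $F:\mathcal X_n^k\to\mathcal X_n^k$ that fixes consensus profiles. A round is *anonymous* if it commutes with permutations of the clients. The identity round is perfectly stable, so the question is how much stability must be given up to make progress.

**Theorem 3 (Stability–Contraction Trade-off).** *Let $d\ge d_0(n)$ and $0\le q<1$, and let $p$ be the least prime factor of $k$. Let $L_q^*$ be the infimum of the $D$-Lipschitz constants of anonymous rounds that satisfy $e(F\boldsymbol\mu)\le q\,e(\boldsymbol\mu)$ for all $\boldsymbol\mu$. Then*
$$
\frac13\Big(1+\frac{(1-q)n}{(p-1)\pi}\Big)\le L_q^*\le1+C\sqrt k\,(1-q)n.
$$

Thus, even when everyone hears everyone, a rule with bounded Lipschitz constant can guarantee to remove only a fraction of order $1/n$ of the disagreement per round.

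On a sparse network, a large Lipschitz constant no longer helps. Let $G$ be a connected graph on $M$ clients, and use the definitions above with $k=M$. A round is *local* if $F_u$ depends only on the measures held by $u$ and its neighbors.

**Theorem 4 (Contraction Gap of Continuous Gossip).** *Suppose that $G$ has maximum degree $\kappa$ and that every client has another client at distance at least $3$. Suppose that $G$ has an automorphism $\tau$ all of whose cycles have prime length $p$. Let $F$ be a continuous local round that commutes with $\tau$. Assume that, for some $K\ge1$ and $0\le q<1$,*
$$
e(F^t\boldsymbol\mu)\le Kq^t\,e(\boldsymbol\mu)\qquad\text{for all }\boldsymbol\mu\text{ and }t\ge0.
$$
*Then $1-q\le\pi K^2\sqrt{8\kappa/n}$ for every $d\ge2$. If $d\ge d_0(n)$, then*
$$
1-q\le\frac{(p-1)\pi K^2\sqrt{8\kappa}}{n}.
$$

The symmetry of $F$ is automatic when all clients run the same program and ignore the identities of their neighbors. The theorem applies with $p=2$ to even rings of length at least $6$ and to the $5\times8$ and $5\times10$ grids of D-FROST. It also applies to large bounded-degree Cayley expanders of even order.

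Hence no continuous rule of this kind has a geometric consensus bound that depends on the graph alone. The consensus bound for D-FROST contains an additive merge error. Theorem 4 shows that no continuous, consensus-preserving redesign can remove that error while keeping the other constants independent of $n$. Preserving consensus is a necessary hypothesis, since sending every prompt to zero reaches agreement at once.

### 5.3 A Convex Variant

We do not know how to compute (2) efficiently. The following rule is computable. Let $s(x)$ be the least $s\ge0$ such that every component of the graph $\{ij:|x_i-x_j|\le s\}$ has size divisible by $k$. Then solve the sum-of-norms clustering problem (Hocking et al. 2011)
$$
\hat y(x)=\arg\min_y\ \frac12\|y-x\|^2+\frac{s(x)}2\sum_{i<j}|y_i-y_j|.\tag{4}
$$

**Theorem 5 (Stability of the Convex Merge).** *The empirical measure of $\hat y(x)$ defines a map $\hat R:\mathcal X_{kn}\to\mathcal X_n$ that fixes $\mathcal X_n$ and satisfies*
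$$
W_2(\hat R\alpha,\hat R\alpha')\le W_2(\alpha,\alpha')+(kn-1)\,W_\infty(\alpha,\alpha').
$$
*For fixed $k$ and $d\ge d_0(n)$, the resulting $W_\infty$-to-$W_2$ constant $kn$ has optimal order among maps $\mathcal X_{kn}\to\mathcal X_n$ that fix $\mathcal X_n$.*

## 6 Conclusion

For a fixed number of clients and high embedding dimension, the best merge of unordered $n$-prompt sets amplifies perturbations by a factor $\Theta(n)$. The same obstruction limits continuous gossip on sparse symmetric networks to a contraction gap $O(1/n)$.

These are worst-case results for deterministic rules, and we make no claim about test accuracy. Several questions remain open. In fixed dimension and without rotation symmetry, we only place $L^*$ between orders $\sqrt n$ and $n$. We also do not know the optimal dependence on $k$, whether Theorem 1 can be attained in polynomial time, or whether the gap in Theorem 4 is attained on sparse graphs.

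## Appendix A: Theoretical Analysis (Proofs)

### A.1 Stability of LINK

The lemmas in this subsection hold for both families of admissible partitions. We first show that a long chain of links must pass many blocks near each of its ends. This bounds the metric entropy of linked sets, which in turn controls the Gaussian average.

**Step 1. Geometry of the linking distance.**

**Lemma 1 (Basic Properties).** *The function $\ell_x$ is a finite pseudometric that vanishes within each block of every partition optimal for $x$. Moreover, $|\ell_x(i,j)-\ell_{x'}(i,j)|\le\|x-x'\|$.*

*Proof.* The choice $r_l=|x_l|$ allows $z=0$, for which every admissible partition is optimal. Since $k\ge2$, the graph is then connected, so $\ell_x$ is finite. The triangle inequality follows from $\Gamma(x,r)\cup\Gamma(x,r')\subset\Gamma(x,r+r')$. The choice $r=0$ gives the vanishing. Finally, $\Gamma(x,r)\subset\Gamma(x',r')$ when $r'_l=r_l+|x_l-x'_l|$, and the same holds with $x$ and $x'$ exchanged. ∎

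For the next two lemmas, fix $x$ and a partition $\pi$ optimal for $x$. Let $a$ be the projection of $x$ onto $V_\pi$. Write $a_B$ for its value on a block $B$, and put $c=c(x)=\|x-a\|$.

**Lemma 2 (Counting Blocks).** *Let $0\le s\le|a_i-a_j|$, and let $m$ be the number of blocks $B\in\pi$ with $|a_B-a_j|\le s$. Then*
$$
s\le\sqrt{32m}\,\big(c+\ell_x(i,j)\big).
$$

*Proof.* Assume $s>0$. Choose $r$ such that $\Gamma(x,r)$ contains a path from $j$ to $i$. Put $w_l=|x_l-a_l|+r_l$, so that $\|w\|\le c+\|r\|$. A subscript $H$ on a norm restricts it to the indices in $H$.

Consider one edge of the path. It lies in a block of a partition $\sigma$ that is optimal for some $z$ with $|z_l-x_l|\le r_l$. Let $b$ be the projection of $z$ onto $V_\sigma$. Form the bipartite intersection graph of the blocks of $\pi$ and $\sigma$. Let $H\subset[N]$ be the union of the blocks in the component containing our edge.

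Using $\pi$ on $H$ and $\sigma$ elsewhere gives an admissible partition. Optimality of $\sigma$ therefore implies $\|z-b\|_H\le\|z-a\|_H\le\|w\|_H$. Hence $\|a-b\|_H\le2\|w\|_H$.

Any two $\pi$-blocks in $H$ are joined by a simple path $B_0,S_1,B_1,\dots,S_h,B_h$, with $B_v\in\pi$ and $S_v\in\sigma$. Since $b$ is constant on $S_v$, and $S_v$ meets both $B_{v-1}$ and $B_v$, we have $|a_{B_v}-a_{B_{v-1}}|^2\le2\|a-b\|_{S_v}^2$. The $S_v$ are disjoint, so
$$
\sum_{v=1}^h|a_{B_v}-a_{B_{v-1}}|^2\le8\|w\|_H^2.\tag{5}
$$

Define $f(B)=\min\{|a_B-a_j|,s\}$. Let $I_H$ be the smallest closed interval containing the values of $f$ on the $\pi$-blocks in $H$. Let $m_H$ count those blocks with $|a_B-a_j|\le s$.

Follow a simple path in $H$ from a minimizer of $f$ to a maximizer, and stop at the first maximizer. Every earlier block has $f<s$, so there are at most $m_H$ steps. By (5) and Cauchy–Schwarz,
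$$
|I_H|\le\sqrt{8m_H}\,\|w\|_H.\tag{6}
$$

Now do this for every edge of the path from $j$ to $i$. Consecutive sets $H$ share an index, so their intervals meet. The first interval contains $0$ and the last contains $s$. The intervals therefore cover $[0,s]$.

Take a minimal subcover and order it from left to right. Its odd-numbered intervals are pairwise disjoint, and so are its even-numbered intervals. Disjoint intervals come from disjoint sets $H$, because each $H$ is a union of $\pi$-blocks. Applying (6) and Cauchy–Schwarz to each of the two subfamilies gives
$$
s\le2\sqrt{8m}\,\|w\|\le\sqrt{32m}\,(c+\|r\|).
$$
Taking the infimum over $r$ proves the lemma. ∎

**Step 2. Gaussian averaging.**

We use two standard facts (Vershynin 2018, Theorems 8.1.3 and 5.2.2). Dudley's inequality states that, for finite $U\subset\mathbb R^d$ with covering numbers $\mathcal N(U,s)$,
$$
\mathbb E\max_{v\in U}\langle g,v\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(U,s)}\,ds.
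$$
Gaussian concentration implies $\|\varphi(g)-\mathbb E\varphi(g)\|_{L^8}\le CA$ for every $A$-Lipschitz function $\varphi$.

**Lemma 3 (Width of a Linked Set).** *Let $c>0$ and $T\ge1$. If $\ell_x(i,j)\le Tc$, then $|x_j-x_i|\le C\sqrt n\,cT$. Moreover,*
$$
Z_i(T):=\max_{j:\ \ell_x(i,j)\le Tc}\langle g,x_j-x_i\rangle\quad\text{satisfies}\quad\|Z_i(T)\|_{L^8}\le C\sqrt n\,cT.
$$

*Proof.* Put $U=\{a_j:\ell_x(i,j)\le Tc\}$ and $A=\sqrt{32n}\,(1+T)c$. Lemma 2 with $m\le n$ shows that $U$ lies within distance $A$ of $a_i$. Since $|x_l-a_l|\le c$ for all $l$, the first claim follows.

Consider a subset of $U$ whose mutual distances exceed $2s$. At most one of its points is within distance $s$ of $a_i$. By Lemma 2, the closed ball of radius $s$ around each other point contains $a_B$ for at least $ns^2/A^2$ blocks $B$. These balls are disjoint, and there are $n$ blocks in total. Hence
$$
\mathcal N(U,2s)\le1+A^2/s^2.
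$$
Also, $\mathcal N(U,s)=1$ for $s\ge A$. Dudley's inequality gives $0\le\mathbb E\max_{v\in U}\langle g,v-a_i\rangle\le CA$. This maximum is $A$-Lipschitz in $g$, so its $L^8$ norm is at most $CA$.

Replacing $a$ by $x$ changes the maximum by at most $2\big(\sum_l\langle g,x_l-a_l\rangle^2\big)^{1/2}$. By Minkowski's inequality in $L^4$, this quantity has $L^8$ norm at most $Cc$. ∎

**Lemma 4 (Movement of Each Prompt).** *For all $x,x'$ and $i$,*
$$
|y_i(x)-y_i(x')|\le C\sqrt n\,\|x-x'\|.
$$

*Proof.* Suppose first that $c=c(x)>0$. Let $t=t(g)$ be the largest value of $\ell_x(i,j)/c$ among the maximizers in (3). Comparing such a maximizer $j$ with the candidate $i$ gives
$$
\sqrt n\,c\,t^2\le\langle g,x_j-x_i\rangle.
$$
For $T\ge1$, the event $T<t\le2T$ thus implies $Z_i(2T)\ge\sqrt n\,cT^2$. By Lemma 3 and Markov's inequality, its probability is at most $CT^{-8}$. Summing over dyadic $T$ gives
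$$
\mathbb E(1+t)^4\le C.\tag{7}
$$
The first claim of Lemma 3 bounds $|x_{J_i}-x_i|$ by $C\sqrt n\,c(1+t)$. Taking expectations,
$$
|y_i(x)-x_i|\le C\sqrt n\,c(x).\tag{8}
$$
This also holds when $c(x)=0$.

Put $\delta=\|x-x'\|$ and $c'=c(x')$. If $\min(c,c')\le2\delta$, then $\max(c,c')\le3\delta$, and (8) proves the lemma. Assume therefore that $c,c'>2\delta$.

Let $h(g)$ and $h'(g)$ be the maximum values in (3) for $x$ and $x'$. The function $h$ is Lipschitz, with gradient $x_{J_i(g)}$ almost everywhere. Gaussian integration by parts gives $y_i(x)=\mathbb E[g\,h(g)]$, and likewise for $x'$. Pairing with a unit vector and applying Cauchy–Schwarz,
$$
|y_i(x)-y_i(x')|\le\|h-h'\|_{L^2}.\tag{9}
$$

Let $j$ be a maximizer for $x$ with $\ell_x(i,j)=tc$. By Lemma 1,
$$
\frac{\ell_{x'}(i,j)^2}{c'}-\frac{\ell_x(i,j)^2}{c}\le\frac{(tc+\delta)^2}{c-\delta}-t^2c=\frac{c\delta}{c-\delta}\Big(t^2+2t+\frac\delta c\Big)\le2\delta(1+t)^2.
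$$
Use $j$ as a candidate for $x'$, and then exchange the roles of $x$ and $x'$. With $t'$ defined from $x'$, we obtain
$$
|h-h'|\le\Big(\sum_l\langle g,x_l-x'_l\rangle^2\Big)^{1/2}+2\sqrt n\,\delta\,\big[(1+t)^2+(1+t')^2\big].
$$
The first term has $L^2$ norm $\delta$. By (7), the second has $L^2$ norm at most $C\sqrt n\,\delta$. Now apply (9). ∎

**Proof of Theorem 1.** If $i$ and $i'$ share a block of an optimal partition $\pi$, Lemma 1 gives $\ell_x(i,\cdot)=\ell_x(i',\cdot)$. Hence, in both versions of LINK,
$$
y(x)\in V_\pi\quad\text{for every }\pi\text{ optimal for }x.\tag{10}
$$
When $c(x)=0$, this holds because $y(x)=x$. So the output lies in $\mathcal X_n$.

In the pooled version, $y$ commutes with all relabelings, so $R$ is well defined. Inputs from $\mathcal X_n$ have $c=0$ and are fixed. The quantities $c$ and $\ell$ are invariant under isometries. A translation shifts all scores in (3) equally, and the law of $g$ is orthogonally invariant. Thus $R$ commutes with isometries.

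Finally, list the atoms of $\alpha$ and $\alpha'$ so that $\|x-x'\|=\sqrt{kn}\,W_2(\alpha,\alpha')$, and apply Lemma 4. ∎

### A.2 Error of Continuous Merging

The following is a special case of Crabb (2022, Theorem 1.1). We recall its short K-theoretic proof.

**Lemma 5 (Borsuk–Ulam for Cyclic $p$-Groups).** *Let $Q$ be a power of a prime $p$, let $1\le Q/p\le n<Q$, and let $\zeta=e^{2\pi\mathrm i/Q}$. Let $f_1,\dots,f_n$ be continuous complex functions on the unit sphere of $\mathbb C^m$ with $f_j(\zeta z)=\zeta^jf_j(z)$. If $m>\sum_{j=1}^n\gcd(j,Q)$, then they have a common zero.*

*Proof.* Otherwise the Euler class $\prod_j(1-X^j)$ vanishes in the equivariant K-theory of the sphere, which is $\mathbb Z[X]/(X^Q-1,(1-X)^m)$. Setting $X=\zeta$ shows that $(1-\zeta)^m$ divides $\prod_j(1-\zeta^j)$ in $\mathbb Z[\zeta]$. For $0<j<Q$, the field norm of $1-\zeta^j$ is $p^{\gcd(j,Q)}$. Comparing norms gives $m\le\sum_j\gcd(j,Q)$, a contradiction. ∎

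**Proof of Theorem 2.** Give each client a phase $\phi(u)\in\{0,\dots,p-1\}$ with $\phi(\tau u)\equiv\phi(u)+1\pmod p$.

*Part (a).* Let $n'$ be the largest power of $p$ not exceeding $n$. Put $Q=pn'>n$, $\zeta=e^{2\pi\mathrm i/Q}$, and $m=\lfloor d/2\rfloor$. View $\mathbb C^m$ as a subspace of $\mathbb R^d$. For a unit vector $z\in\mathbb C^m$, let $\mu_u(z)$ have $n-n'$ atoms at the origin and the $n'$ atoms
$$
\zeta^{\phi(u)+pl}z,\qquad0\le l<n'.
$$
Then $\mu_u(\zeta z)=\mu_{\tau u}(z)$, so $R\boldsymbol\mu(\zeta z)=R\boldsymbol\mu(z)$.

Let $y_1,\dots,y_n$ be the atoms of $R\boldsymbol\mu(z)$, projected onto $\mathbb C^m$. Define
$$
w_i=\sum_{l=1}^m z_l\overline{y_{il}},\qquad f_j(z)=\sum_{i=1}^nw_i^{\,j}\quad(1\le j\le n).
$$
The $f_j$ do not depend on the order of the atoms. They are continuous and satisfy $f_j(\zeta z)=\zeta^jf_j(z)$. If $d\ge d_0(n)$, then
$$
\sum_{j=1}^n\gcd(j,Q)\le\sum_{l\ge0:\ p^l\le n}p^l\Big\lfloor\frac n{p^l}\Big\rfloor\le n(1+\log_2n)<m.
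$$
Lemma 5 gives a common zero $z$. By Newton's identities, all the $w_i$ vanish there.

Suppose instead that $R$ commutes with rotations. Then, for any $z$, the multiset $\{w_i\}$ is invariant under multiplication by $\zeta$. A nonzero orbit has $Q>n$ elements, so again all the $w_i$ vanish.

In both cases every output atom is orthogonal to the real plane $\mathbb Cz$, which contains all input atoms. Each input atom of norm one is therefore at distance at least $1$ from every output atom. Hence
$$
D(\boldsymbol\mu,R\boldsymbol\mu)\ge\sqrt{n'/n}.
$$
Let $\nu$ be defined like $\mu_u(z)$, with the phase $(p-1)/2$ in place of $\phi(u)$. Corresponding nonzero atoms of $\nu$ and $\mu_u$ differ by an angle of at most $(p-1)\pi/Q$. The clients do not all agree, so
$$
0<e(\boldsymbol\mu)\le\sqrt{n'/n}\;\frac{(p-1)\pi}{Q}.
$$
The ratio is at least $Q/((p-1)\pi)>n/((p-1)\pi)$.

The lower bound used only distances to the nearest output atom. It therefore also holds for transport plans with a free target marginal, as in D-FROST.

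*Part (b).* Work in a fixed plane $\mathbb C\subset\mathbb R^d$. For $\theta\in\mathbb R/(2\pi/n)\mathbb Z$ and $s\in[0,1]$, let client $u$ hold the regular $n$-gon on the unit circle with a vertex at angle
$$
\theta+\frac{2\pi s}{pn}\Big(\phi(u)-\frac{p-1}2\Big).
$$
Let $\Psi(\theta,s)$ be the product of the projections of the output atoms onto $\mathbb C$. This function is continuous. Suppose that it never vanishes.

By unanimity, $\Psi(\theta,0)=\pm e^{\mathrm in\theta}$, which has winding number $1$. By $\tau$-invariance, $\Psi(\cdot,1)$ has period $2\pi/(pn)$, so its winding number is divisible by $p$. This contradicts homotopy invariance.

Thus $\Psi$ vanishes at some point with $s>0$. There, one output atom is at distance at least $1$ from all input atoms. So $D(\boldsymbol\mu,R\boldsymbol\mu)\ge n^{-1/2}$, while $0<e(\boldsymbol\mu)\le\pi/n$. ∎

### A.3 Global Wasserstein Consensus

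A convergent protocol defines a merge through its limit, so Theorem 2 constrains its speed.

**Lemma 6 (Limit Merge).** *Let $\tau$ be as in Theorem 2, and let $F$ be a continuous round that commutes with $\tau$. Suppose that $0\le q<1$ and that, for all profiles and all $t\ge0$,*
$$
e(F^t\boldsymbol\mu)\le Kq^te(\boldsymbol\mu),\qquad D(F\boldsymbol\mu,\boldsymbol\mu)\le A\,e(\boldsymbol\mu).
$$
*Then $AK/(1-q)\ge\sqrt n/\pi$ if $d\ge2$, and $AK/(1-q)\ge n/((p-1)\pi)$ if $d\ge d_0(n)$.*

*Proof.* We have $D(F^{t+1}\boldsymbol\mu,F^t\boldsymbol\mu)\le AKq^te(\boldsymbol\mu)$. The space of profiles is complete, so $F^t$ converges uniformly on bounded sets. The limit has zero disagreement. It therefore defines a continuous, unanimous, $\tau$-invariant map $R$ into $\mathcal X_n$, with
$$
D(\boldsymbol\mu,R\boldsymbol\mu)\le\frac{AK}{1-q}\,e(\boldsymbol\mu).
$$
Apply Theorem 2. ∎

**Proof of Theorem 3.** Let $F$ be an $L$-Lipschitz round as in the statement. It fixes consensus profiles, so $L\ge1$ and $D(F\boldsymbol\mu,\boldsymbol\mu)\le(1+L)e(\boldsymbol\mu)$. Lemma 6 with $K=1$ gives
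$$
1+L\ge\frac{(1-q)n}{(p-1)\pi}.
$$
Since $3L\ge1+(1+L)$, the lower bound follows.

For the upper bound, use the labelled version of LINK. In this version $c(x)=\sqrt N\,e(\boldsymbol\mu)$. Define
$$
F(x)=qx+(1-q)\,y(x),
$$
with each client keeping its own indices. This map commutes with relabeling within clients and with permuting clients. It fixes $x$ when $c(x)=0$. It therefore defines an anonymous round.

If $\pi$ is optimal for $x$, then (10) gives $\operatorname{dist}(F(x),V_\pi)=q\,c(x)$. Hence $e(F\boldsymbol\mu)\le q\,e(\boldsymbol\mu)$. Lemma 4 gives
$$
\|F(x)-F(x')\|\le\big(q+C(1-q)\sqrt{Nn}\big)\|x-x'\|.
$$
Choosing the labels within each client optimally, and using $\sqrt{Nn}=\sqrt k\,n$, completes the proof. ∎

**Proof of Theorem 4.** We show that locality forces small steps. Fix a profile $\boldsymbol\mu$ and a client $u$, and choose a client $w$ at distance at least $3$ from $u$. Define $\boldsymbol\mu'$ to agree with $\boldsymbol\mu$ at $u$ and its neighbors, and to equal $\mu_u$ elsewhere.

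Client $u$ sees the same data in both profiles, so $F_u\boldsymbol\mu'=F_u\boldsymbol\mu$. In $\boldsymbol\mu'$, client $w$ sees only copies of $\mu_u$, so $F_w\boldsymbol\mu'=\mu_u$. Passing through a nearest consensus profile to $F\boldsymbol\mu'$,
$$
W_2^2(F_u\boldsymbol\mu,\mu_u)\le2M\,e(F\boldsymbol\mu')^2\le2K^2M\,e(\boldsymbol\mu')^2\le2K^2\sum_{v\sim u}W_2^2(\mu_u,\mu_v).
$$

Let $\nu$ attain $e(\boldsymbol\mu)$. Use $W_2^2(\mu_u,\mu_v)\le2W_2^2(\mu_u,\nu)+2W_2^2(\mu_v,\nu)$ and average over $u$. This gives
$$
D(F\boldsymbol\mu,\boldsymbol\mu)^2\le8\kappa K^2e(\boldsymbol\mu)^2.
$$
Lemma 6 with $A=K\sqrt{8\kappa}$ yields both bounds. ∎

### A.4 Stability of the Convex Merge

**Proof of Theorem 5.** The argument is a proximal version of the gradient-flow method of Kovalev (2016). Write $s=s(x)$ and $y=\hat y(x)$. The optimality condition for (4) is
$$
x_i=y_i+\frac s2\sum_{l\ne i}\xi_{il},
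$$
where $\xi_{il}$ is a subgradient of the Euclidean norm at $y_i-y_l$.

Suppose that $y_i\ne y_j$, and let $v$ be the unit vector along $y_i-y_j$. Then $\xi_{ij}=v=-\xi_{ji}$. Monotonicity of the subdifferential gives $\langle v,\xi_{il}-\xi_{jl}\rangle\ge0$ for $l\ne i,j$. Hence
$$
|x_i-x_j|\ge\langle v,x_i-x_j\rangle\ge|y_i-y_j|+s>s.
$$
So $y$ is constant on each component of the threshold graph, and its empirical measure lies in $\mathcal X_n$. For inputs from $\mathcal X_n$ we have $s=0$ and $y=x$.

The function $f(y)=\sum_{i<j}|y_i-y_j|$ is convex and $(N-1)\sqrt N$-Lipschitz. For a fixed weight $\lambda$, the proximal map of $\lambda f$ is 1-Lipschitz. For a fixed input and two weights, write $x=y+\lambda\xi=y'+\lambda'\xi'$, with $\xi\in\partial f(y)$ and $\xi'\in\partial f(y')$. Monotonicity gives
$$
\|y-y'\|^2\le(\lambda'-\lambda)\langle\xi',y-y'\rangle\le|\lambda-\lambda'|(N-1)\sqrt N\,\|y-y'\|.
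$$
Combining the two estimates,
$$
\|\hat y(x)-\hat y(x')\|\le\|x-x'\|+\tfrac12|s(x)-s(x')|\,(N-1)\sqrt N.
$$
The function $s$ does not depend on the labels, and adding edges preserves divisibility of the component sizes. Therefore $|s(x)-s(x')|\le2W_\infty(\alpha,\alpha')$. Choose $W_2$-optimal labels and divide by $\sqrt N$ to obtain the stated bound.

For optimality, let $R:\mathcal X_{kn}\to\mathcal X_n$ be any continuous map that fixes $\mathcal X_n$, and let $p$ be the least prime factor of $k$. Apply the proof of Theorem 2(a) to $R$ composed with pooling. It gives a pool $\alpha$ and a measure $\nu=R\nu$ with
$$
W_\infty(\alpha,\nu)\le\frac{(p-1)\pi}{n},\qquad W_2(R\alpha,R\nu)\ge\sqrt{n'/n}>p^{-1/2}.
$$
The $W_\infty$-to-$W_2$ constant of $R$ is therefore at least $n/(\sqrt p\,(p-1)\pi)$. ∎
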